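# Counting Identifiable Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Puente, Spielvogel and Sullivant counted the generically identifiable linear structural equation models on three and four variables. We give an asymptotic count for $n$ variables. Among the $2^{n(n-1)}$ topologically ordered mixed graphs, the proportion that is generically identifiable is $\exp(-c\sqrt n+O(n^{1/4+\varepsilon}))$, for an explicit constant $c\approx0.675$. The same formula holds for the graphs whose parametrization has any fixed algebraic degree. The half-trek criterion certifies only a vanishing fraction of the identifiable graphs.

## 1 INTRODUCTION

A mixed graph $G=(V,D,B)$ on $V=[n]$ has directed edges $D$ and bidirected edges $B$. Throughout, $i\to j$ implies $i<j$, so there are $2^{n(n-1)}$ graphs. The linear structural equation model of $G$ is parametrized by
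$$\phi(\Lambda,\Omega)=\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},$$
where $\Lambda$ is supported on $D$, and $\Omega$ is positive definite and supported on $B$ and the diagonal. The graph is *generically identifiable* if $\phi$ is injective on a dense open set. Its *degree* is the number of complex parameter values in a generic fiber. Degree one is rational identifiability, and it implies generic identifiability.

García-Puente et al. (2010) showed with Gröbner bases that 31 of the 64 graphs on three vertices are generically identifiable. On four vertices they found 1246 generically identifiable graphs and 6 algebraically 2-identified graphs out of 4096. The single-door and instrumental variable criteria account for 1093 of the 1246. The closest later work is that of Foygel et al. (2012). They carried the census to five vertices, where acyclic graphs have finite degrees up to four. They also introduced the half-trek criterion and studied it on larger graphs by simulation.

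Since then there have been stronger sufficient criteria (Weihs et al., 2018; Kumor et al., 2020), a complete algorithm for tree-shaped models (Gupta and Bläser, 2024), a polynomial-space decision procedure (Dörfler et al., 2024), and faster symbolic methods (Hollering et al., 2026). These treat one graph at a time, and we know of no earlier asymptotic count. The immediate bounds are far apart: the $3^{\binom n2}$ bow-free graphs are identifiable (Brito and Pearl, 2002), while counting parameters excludes about half of all graphs.

We prove that the proportion of identifiable graphs is $\exp(-c\sqrt n+O(n^{1/4+\varepsilon}))$, where
$$c=-\sqrt2\int_0^\infty\log\Phi(x)\,dx\approx0.675$$
and $\Phi$ is the standard normal distribution function. The upper bound comes from the classical order condition. The matching lower bound cannot come from the half-trek criterion, because we show that it certifies too few graphs. Instead we solve for large blocks of vertices simultaneously.

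Section 2 develops the algebraic tools. Section 3 applies them to a suitably biased random graph. The counts are stated and proved in Section 4, as Theorem 11.

## 2 RANK CONDITIONS FOR PARAMETER IDENTIFICATION

Write $\mathrm{pa}(v)$, $\mathrm{ch}(v)$ and $\mathrm{sib}(v)$ for the parents, children and bidirected neighbors (siblings) of $v$, and put $d_v=|\mathrm{pa}(v)|$. Let $H$ be the undirected graph of pairs that are *not* in $B$. Let $N(v)$ be the neighborhood of $v$ in $H$, and $N^-(v)=N(v)\cap[v-1]$.

Put $U=I-\Lambda$ and $M=\Omega U^{-1}$, with rows $M_u$. Let $X$ be supported on $D$, with columns $x_v$. Then $\Lambda-X$ occurs in the fiber of $\Sigma$ exactly when
$$(U+X)^T\Sigma(U+X)=\Omega+MX+X^TM^T+X^T\Sigma X\tag{1}$$
vanishes on the edges of $H$. This gives the order condition (Fisher, 1966; see also Foygel et al., 2012, Theorem 2).

**Proposition 1.** *If $G$ is generically identifiable or has finite degree, then $d_v\le|N(v)|$ for all $v$.*

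*Proof.* Otherwise some $x_v\ne0$ satisfies $M_ux_v=0$ for all $u\in N(v)$. Take the other columns of $X$ to be zero. By (1), the multiples of $X$ give a curve in the fiber through any parameter value, real or complex. ∎

Differentiating $\phi$ gives $U^T(d\Sigma)U=d\Omega+MX+X^TM^T$ with $X=d\Lambda$. Hence, as in Foygel et al. (2012), $d\phi$ is injective exactly when the system
$$M_ux_v+M_vx_u=0,\qquad\{u,v\}\in H,\tag{2}$$
forces $X=0$.

**Example 2.** For $1\to2\to3$ with $2\leftrightarrow3$, the edges of $H$ are $\{1,2\}$ and $\{1,3\}$. System (2) reads $\omega_{11}X_{12}=0$ and $\omega_{11}\lambda_{12}X_{23}=0$.

Injectivity of $d\phi$ gives only finite degree. Enough redundancy in (2) gives degree one. The proof adapts the stress matrix argument of rigidity theory (Connelly, 2005; Gortler et al., 2010).

**Proposition 3.** *Suppose that for every edge $p\to a$ there is a vertex $j>p$ in $\mathrm{sib}(p)\cap N(a)$ such that (2) generically forces $X=0$ even after all equations $\{j,u\}$ with $u\in\mathrm{ch}(p)$ are deleted. Then $G$ has degree one.*

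*Proof.* The differential of $\phi$ is generically injective. So a generic $\Sigma$ in the image is a smooth point of the closure of the image, and it avoids the image of the locus where $d\phi$ drops rank. Every point of its fiber therefore yields the same tangent space.

Under the trace pairing, the annihilator of this tangent space consists of the matrices $UAU^T$ with $A$ a *stress*. By this we mean a symmetric matrix, supported on the edges of $H$, whose entries form a linear dependence among the equations (2).

Let $U'$ come from another point of the fiber, and put $R=U'^{-1}U$. Then $RAR^T$ is supported on $H$ for every stress $A$. Suppose that the unit upper triangular matrix $R$ is not $I$. Let $p$ be its last row that differs from $I$, and write that row as $e_p+\rho$. From $U=U'R$ we get $\rho=U_p-U'_p$, so $\rho$ is supported on $\mathrm{ch}(p)$.

Choose $a$ with $\rho_a\neq0$, and take $j$ as in the hypothesis. Equation $\{j,a\}$ is a combination of the undeleted equations. So some stress has $A_{aj}=1$ and $A_{uj}=0$ for all other $u\in\mathrm{ch}(p)$. Since $j>p$ and $j\leftrightarrow p$,
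$$0=(RAR^T)_{pj}=A_{pj}+\sum_u\rho_uA_{uj}=\rho_a,$$
a contradiction. Thus $U'=U$, and $\Omega$ is then determined. ∎

We now give conditions for parts of (2) to have full rank. Call $v$ *regular* if, for both $S=N^-(v)$ and $S=\mathrm{pa}(v)$, and for all distinct $i,i'\ne v$,
$$|S|\ge0.49v,\qquad|S\cap\mathrm{sib}(i)|\ge0.2v,\qquad|S\setminus(\mathrm{sib}(i)\cup\mathrm{sib}(i'))|\le0.13v.$$

**Proposition 4.** *Let $v$ be regular, and let $X,Y,K\subseteq V\setminus\{v\}$. Suppose that $X\triangle N^-(v)$, $Y\triangle\mathrm{pa}(v)$ and $K$ each have size at most $v/100$. Form the $X\times Y$ matrix whose $(x,y)$ entry is an indeterminate $\omega_{xy}=\omega_{yx}$ if $x\leftrightarrow y$ and $\{x,y\}\not\subseteq K$, and is zero otherwise. This matrix has rank $\min(|X|,|Y|)$.*

*Proof.* Suppose the nonzero entries contain no matching of that size. By König's theorem there is a zero submatrix with $a\ge1$ rows and $b\ge1$ columns, where $a+b>\max(|X|,|Y|)\ge0.48v$. Regularity excludes zero rows and zero columns, so $a,b\ge2$. Regularity then gives $a,b\le0.15v$, a contradiction.

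Take a matching and the minor on its rows and columns. The arcs $x\mapsto y$ of the matching form paths and cycles. Any matching with the same monomial arises by reversing some of the cycles, which preserves the sign. So this monomial does not cancel. ∎

Taking $\Lambda=0$ and $K=\emptyset$, we see that the equations $M_ux_v=0$ for $u\in X$ generically force $x_v=0$ whenever $X$ is as above and $|X|\ge d_v$.

To treat many vertices at once, let $\mathcal B\subseteq V$ be totally ordered by $\prec$. For $S\subseteq\mathcal B$, let $e(S)$ count the edges of $H$ inside $\mathcal B$ that meet $S$, and put
$$\mathrm{Inv}(S)=\{(i,v):i\in S,\ v\in\mathcal B\setminus S,\ i\prec v\}.$$

**Proposition 5.** *Let $Q$ be a finite set. For $v\in\mathcal B$, let $W_v\subseteq\mathbb C^Q$ be a subspace of dimension $\max(\delta_v,0)$ whose vectors are supported on $C_v\subseteq Q$. Suppose that for every $S\subseteq\mathcal B$ and every injection $g:S\to Q$,*
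$$\sum_{v\in S}\delta_v+\#\{(i,v)\in\mathrm{Inv}(S):g(i)\in C_v\}\le e(S).\tag{3}$$
*Then, for generic row vectors $m_v\in\mathbb C^Q$, the equations $m_uz_v+m_vz_u=0$, taken over the edges of $H$ inside $\mathcal B$, have no nonzero solution with all $z_v\in W_v$.*

*Proof.* Order $Q$. The *pivots* of a subspace are the first nonzero positions of its nonzero vectors. Their number equals its dimension.

Given $z\ne0$, let $F_v=\mathrm{span}(z_u:u\prec v)$ and $S=\{v:z_v\notin F_v\}$. Each $i\in S$ adds one new pivot $g(i)$ to the span, and has $\delta_i>0$. For $v\notin S$, the vector $z_v$ lies in $F_v\cap\mathbb C^{C_v}$, whose pivots belong to $\{g(i):i\prec v\}\cap C_v$. Choosing the $z_v$ in order, we see that the constructible set of all $z$ with given $(S,g)$ has dimension at most the left side of (3).

For such a $z$, the $e(S)$ equations meeting $S$ are independent linear conditions on $m$. Indeed, a dependence $(a_{uv})$ satisfies $\sum_ua_{uv}z_u=0$ for every $v$. For $v\notin S$ this involves only the independent vectors $z_u$ with $u\in S$, so these coefficients vanish. The same reasoning then applies to $v\in S$.

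Hence the set of solutions $(m,z)$ with $z\ne0$ has dimension at most that of the space of all $m$. Its nonempty fibers over $m$ have positive dimension, by scaling $z$. The generic fiber is therefore empty. ∎

The rows of $M$ are not generic vectors, so we reach Proposition 5 by a degeneration. Let $\mathcal P\subseteq V$ be disjoint from $\mathcal B$, and let $Q\subseteq\mathcal P$. For $q\in Q$, let $K_q$ consist of $q$ and some of its parents. Assume that the $K_q$ are pairwise disjoint and that their union $K$ misses $\mathcal B$. For $v\in\mathcal B$ put
$$X_v=N(v)\cap\mathcal P,\qquad\delta_v=d_v-|X_v|,\qquad C_v=Q\cap\mathrm{pa}(v)\cap\mathrm{sib}(v).$$

**Proposition 6.** *Assume (3) for all $S$ and $g$. Assume also, for every $v\in\mathcal B$:*

*(a) $v$ is regular, $\delta_v\le|C_v|$, and both $K$ and $X_v\triangle N^-(v)$ have size at most $v/200$;*

*(b) for all $i\notin K$ and $q\in Q$, the set $K_q\cap\mathrm{sib}(i)\cap\mathrm{sib}(v)\setminus\mathrm{pa}(v)$ is nonempty.*

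*Then, generically, the equations (2) inside $\mathcal P\cup\mathcal B$, together with $x_u=0$ for $u\in\mathcal P$, force $x_v=0$ for $v\in\mathcal B$.*

*Proof.* Consider the affine space of symmetric matrices $\Omega_0$, supported on $B$ and the diagonal, with two properties:

- The $K\times K$ block has ones at $(q,q)$ for $q\in Q$, and zeros elsewhere.
- Each row $i\notin K$ sums to zero over each $K_q$.

Let $\Gamma$ be any $(\mathcal P\setminus K)\times Q$ matrix. Define an $X_v\times\mathrm{pa}(v)$ matrix $E_v$ by columns. A column outside $Q$ is taken from $\Omega_0$. A column $q\in Q\cap X_v$ is the unit vector $e_q$. A column in $C_v$ is taken from $\Gamma$, with zeros in the rows in $K$.

We claim that, for generic $(\Omega_0,\Gamma)$, the matrix $E_v$ has maximal rank and its columns outside $C_v$ are independent. Delete the unit columns and their rows. This leaves the rows $X'=X_v\setminus(Q\cap\mathrm{pa}(v))$ and the columns $Y'\cup C_v$, where $Y'=\mathrm{pa}(v)\setminus Q$. Note that $|X'|-|Y'|=|C_v|-\delta_v\ge0$.

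Every numerical instance of the matrix in Proposition 4 can be realized on these rows and columns. To do so, prescribe the corresponding entries of $\Omega_0$ and $\Gamma$. Then correct the sum of row $i$ over $K_q$ using the entries $(i,z)$ and $(z,i)$, with $z$ supplied by (b). Neither entry occurs in $E_v$. Proposition 4, applied with $Y'$ and with $Y'\cup C_v$, proves the claim.

Fix $(\Omega_0,\Gamma)$ that works for all $v\in\mathcal B$. Then $\ker E_v$ projects isomorphically onto a subspace $W_v\subseteq\mathbb C^{C_v}$ of dimension $\max(\delta_v,0)$. Choose vectors $m_v$ by Proposition 5.

By (b), there are symmetric matrices $\Omega_1,\Omega_2$ supported on $B$ as follows. The entries of $\Omega_1$ join $\mathcal B$ to $K$, and row $v\in\mathcal B$ sums to $m_{vq}$ over $K_q$. The entries of $\Omega_2$ join $\mathcal P\setminus K$ to $K$, and row $i\in\mathcal P\setminus K$ sums to $\Gamma_{iq}$ over $K_q$. Set
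$$\Omega=\Omega_0+\tau\Omega_1+\tau^2\Omega_2.$$
Set $\lambda_{zq}=1$ for $z\in K_q\setminus\{q\}$, and let all other entries of $\Lambda$ be zero. Then $\Lambda^2=0$, so $M=\Omega(I+\Lambda)$. The columns of $M$ outside $Q$ are those of $\Omega$. Column $q\in Q$ has entries $\tau m_{vq}$ on $\mathcal B$, has entries $\tau^2\Gamma_{iq}$ on $\mathcal P\setminus K$, and equals $e_q$ on $K$.

Write $x_v=(y_v,\tau^{-2}z_v)$, where $z_v$ is indexed by $C_v$, and multiply the equations inside $\mathcal B$ by $\tau$. As $\tau\to0$, the system tends to
$$E_v(y_v,z_v)=0,\qquad m_uz_v+m_vz_u=0.$$
This has only the zero solution. So some maximal minor of the original system is a nonzero polynomial in $(\Lambda,\Omega)$. ∎

## 3 RANDOM STRUCTURAL EQUATION MODELS

Fix $0<\varepsilon<1/20$, let $n$ be large, and put $w=\lceil n^{1/10}\rceil$. The symbol $\tilde O$ hides powers of $\log n$. These are negligible against any fixed positive power of $t\ge w$. "With high probability" means with probability tending to one.

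Say that a possible edge *belongs* to its larger endpoint, and put $\xi_v=|N^-(v)|-d_v$. Then $\xi_v+v-1$ counts the absent edges among the $2(v-1)$ that belong to $v$. Under the uniform distribution $\mathbb P$ on graphs, these counts are independent binomial variables.

Tusnády's inequality states that a $\mathrm{Bin}(N,\frac12)$ variable can be written as a function of a standard normal $\zeta$ so that it is within $1+\zeta^2/8$ of $N/2+\sqrt N\zeta/2$ (Bretagnolle and Massart, 1989; Carter and Pollard, 2004). So we may generate $\mathbb P$ from independent standard normals $\zeta_v$, $v>w$, with
$$2\xi_v=\sigma_v\zeta_v+O(1+\zeta_v^2),\qquad\sigma_v=\sqrt{2(v-1)}.$$
Given $\zeta$, the edges belonging to $v>w$ are uniform subject to the value of $\xi_v$, independently for different $v$. The edges inside $[w]$ are fair coins.

### 3.1 A BIASED DISTRIBUTION

Put
$$s(t)=\lfloor t^{1-\varepsilon}\rfloor,\qquad\ell(t)=\lceil t^{3/4+\varepsilon}\rceil,\qquad\mu(t)=t^{1/4+\varepsilon}.$$
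Starting at $n$, iterate $t\mapsto t-s(t)$ until the first value $t_0\le5w$. The values obtained are the *cut points*. There are $O(n^\varepsilon)$ of them, and $t_0>4w$.

Let $h_v=\mu(t)$ if $|v-t|\le2\ell(t)$ for a cut point $t$. Let $h_v=\mu(t_0)$ for $w<v\le t_0$, and let $h_v=0$ otherwise. Define a distribution $\mathbb Q$ by changing only the law of $\zeta$:
$$\zeta_v=Z_v+h_v/\sigma_v.$$
Here the $Z_v$ are independent, and $Z_v$ is a standard normal conditioned on $Z_v\ge-r_v$, where $r_v=(n-v)/\sigma_v$.

We will use the following estimate several times. If $\sigma'_v=\sqrt{2n}+O(\log n)$, then comparison with the integral of a monotone function gives
$$-\sum_{n-\sqrt n\log n<v\le n}\log\Phi\big((n-v)/\sigma'_v\big)=c\sqrt n+O(\log n).\tag{4}$$

**Proposition 7.** *An event that holds with high probability under $\mathbb Q$ has $\mathbb P$-probability at least $\exp(-c\sqrt n-O(n^{1/4+4\varepsilon}))$.*

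*Proof.* With $a_v=h_v/\sigma_v$, we have
$$\log\frac{d\mathbb Q}{d\mathbb P}=-\sum\log\Phi(r_v)+\sum\big(a_vZ_v+a_v^2/2\big).$$
The first term is $c\sqrt n+O(\log n)$ by (4), since the smaller $v$ contribute $o(1)$. Each cut point contributes $O(n^{1/4+3\varepsilon})$ to $\sum a_v^2$, so this sum is $O(n^{1/4+4\varepsilon})$. Also $0\le\mathbb EZ_v\le2\Phi'(r_v)$, so $\sum a_v\mathbb EZ_v=O(n^{1/4+\varepsilon})$. Finally $\mathbb EZ_v^2\le2$. By Chebyshev's inequality, the log density is at most $c\sqrt n+O(n^{1/4+4\varepsilon})$ with high probability under $\mathbb Q$. ∎

For the rest of this section we work under $\mathbb Q$. Define an order $\prec$ by listing $1,\dots,w$ first, and then the other vertices by increasing
$$T_v=v-\sigma_v\zeta_v.$$
Note that $T_v\le n-h_v$. Let $\pi(v)$ be the position of $v$ in this order.

With high probability all $|\zeta_v|\le\log n$. In that case $|T_v-v|\le2\sqrt v\log n$, and $u$ and $v$ keep their natural order whenever $|u-v|\ge5\sqrt v\log n$. In particular, $|\pi(v)-v|\le5\sqrt v\log n$.

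For a cut point $t>t_0$, the *block* $\mathcal B_t$ consists of the vertices in positions $(t-s(t),t]$. Let $Q_t$ consist of the first $10s(t)$ integers greater than $t/3$.

### 3.2 EDGE COUNTS

Put $r=\lceil\log^5n\rceil$. The following polynomially many sets are called *test sets*:

- the intervals of $[n]$;
- the sets $A_v^+=\{u>v:u\prec v\}$ and $A_v^-=\{u<v:u\succ v\}$;
- for each $p\le n-w$, the first $r$ elements of $(p,n]$ in the order $\prec$.

A *pattern of size $k$* prescribes the presence or absence of $k$ distinct possible edges between a variable vertex $u$ and at most three fixed vertices.

**Proposition 8.** *With high probability the following hold.*

*(a) For every test set $R$ and every pattern of size $k$, the number of $u\in R$ showing the pattern is within $|R|^{1/2}\log^2n$ of $2^{-k}|R|$.*

*(b) Let $S\subseteq\mathcal B_t$, let $g:S\to Q_t$ be injective, and put $\nu=|\mathrm{Inv}(S)|$. At most $0.52\nu+|S|\log^2n$ pairs $(i,v)\in\mathrm{Inv}(S)$ have $i\leftrightarrow v$. At most $0.27\nu+|S|\log^2n$ of these pairs have both $g(i)\to v$ and $g(i)\leftrightarrow v$.*

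*Proof.* Condition on $\zeta$, with all $|\zeta_v|\le\log n$. This fixes the order and the test sets.

(a) Replace the edges belonging to the fixed vertices by fair coins. Each conditioned value of $\xi_v$ has binomial probability $\exp(-O(\log^2n))$. So true probabilities exceed the new ones by a factor of at most $\exp(O(\log^2n))$.

The events for the remaining $u\in R$ are now independent, with probabilities $2^{-k}+O(u^{-1/2}\log n)$. These errors sum to $O(|R|^{1/2}\log n)$. Hoeffding's inequality bounds the failure probability by $\exp(-\Omega(\log^4n))$, and a union bound finishes the proof.

(b) Any $k$ specified edges belonging to vertices greater than $w$ are all present with probability at most $0.501^k$, since the sampling is without replacement. Each of the two counts is a sum $Y$ of $\nu$ indicators that involve disjoint sets of edges. Expanding the product, as in Panconesi and Srinivasan (1997), gives
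$$\mathbb Ee^{\theta Y}\le(1+q(e^\theta-1))^\nu\qquad(\theta\ge0),$$
with $q=0.501$ and $q=0.501^2$ respectively. Hence $\Pr(Y\ge q\nu+x)\le e^{-2x^2/\nu}$. For $x=0.01\nu+|S|\log^2n$, this is at most $\exp(-0.08|S|\log^2n)$. There are at most $n^{2|S|}$ choices of $(S,g)$ of each size, so a union bound applies. ∎

Define the *balance* of $v$ by
$$b_v=|N(v)\cap\{u:u\prec v\}|-d_v.$$
A vertex with $b_v\ge0$ has enough equations with its predecessors to be solved for alone. Balances may be negative, but the bias produces a surplus at the end of each block.

**Proposition 9.** *With high probability the following hold.*

*(a) $|b_v|=\tilde O(\sqrt v)$ for all $v>w$.*

*(b) The balances over any $\prec$-interval of $\mathcal B_t$ sum to at least $-\tilde O(t)$.*

*(c) For every cut point $t$, we have $b_v\ge\mu(t)/3$ whenever $t-\ell(t)<\pi(v)\le t$. For $t=t_0$, this holds whenever $w<\pi(v)\le t_0$.*

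*Proof.* We have $b_v=\xi_v+|N(v)\cap A_v^+|-|N(v)\cap A_v^-|$ and $|A_v^+|-|A_v^-|=\pi(v)-v$. Both sets have size $\tilde O(\sqrt v)$. Proposition 8(a) therefore gives
$$b_v=\tfrac12(\pi(v)-T_v)+\tilde O(v^{1/4}),\tag{5}$$
which implies (a).

For (b), let $S_a$ consist of the first $a$ vertices in the order, where $a\ge t_0$. The sum $\sum_{v\in S_a}(\xi_v-b_v)$ counts the edges $\{u,v\}$ of $H$ with $u<v$, $u\notin S_a$ and $v\in S_a$. Both ends of such an edge lie within $\tilde O(\sqrt a)$ of $a$, and so does every element of $S_a\triangle[a]$. Hence
$$\sum_{v\in S_a}b_v=\sum_{v\le a}\xi_v+\tilde O(a).$$
The $\zeta_v$ are independent, and each stochastically dominates a standard normal. So, with high probability, $\sum_{a<v\le a'}\sigma_v\zeta_v\ge-a'\log n$ for all $w\le a<a'\le n$. Subtracting the displayed estimates for $a'$ and $a$ proves (b).

For (c), fix $t$ and write $\mu=\mu(t)$. Let $a\le n-\mu$ be an integer within $10\sqrt t\log n$ of the positions in question. Put $\sigma=\sqrt{2a}$ and $\rho=n-a-\mu+\log^4n$. With $Z$ standard normal, we claim that
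$$\mathbb Q(T_u>a)\le\Pr(|n-u+\sigma Z|<\rho)+O(n^{-2}),\qquad w<u\le n.\tag{6}$$
If $u<a-\sqrt t\log^2n$, the left side is $O(n^{-2})$. If $u>a+\sqrt t\log^2n$, both probabilities are $1-O(n^{-2})$.

For the remaining $u$, we have $h_u=\mu$ and $\sigma_u=\sigma+O(\log^2n)$. Let $y=n-u+\sigma_uZ$, with density $f$. Since $n-u\ge0$, the ratio $f(-x)/f(x)$ is nonincreasing for $x\ge0$. Thus, for $x\ge0$,
$$\frac{\Pr(y\le-x)}{\Pr(y\ge x)}\le\frac{\Pr(y<0)}{\Pr(y\ge0)},$$
which rearranges to $\Pr(y<x\mid y\ge0)\le\Pr(|y|<x)$. At $x=n-a-\mu$, the conditional probability is $\mathbb Q(T_u>a)$. Replacing $\sigma_u$ by $\sigma$ moves $y$ by less than $\log^4n$, except with probability $O(n^{-2})$. This proves (6).

By the symmetry of $Z$, the sum of $\Pr(|n-u+\sigma Z|<\rho)$ over all integers $u\le n$ is within $1/2$ of half the expected number of integers in an interval of length $2\rho$. So it is at most $\rho+1$. The count $\#\{u>w:T_u>a\}$ is a sum of independent indicators with variance $\tilde O(\sqrt t)$. By Bernstein's inequality, with high probability it is at most
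$$n-a-\mu+\tilde O(t^{1/4})$$
for all such $t$ and $a$. Take $a=\lfloor T_v\rfloor$, which is admissible; for $t=n$ this uses $T_v\le n-h_v$. Then $\pi(v)-T_v\ge\mu-\tilde O(t^{1/4})$, and (5) gives (c). ∎

### 3.3 IDENTIFIABILITY

Let $G'$ be obtained from $G$ by deleting the directed edges inside $[w]$ and inside $(n-w,n]$.

**Proposition 10.** *With high probability under $\mathbb Q$, the graph $G'$ has degree one.*

*Proof.* Assume the conclusions of Propositions 8 and 9. Balances always refer to $G$; the deletions can only increase them. By Proposition 8(a), every $v>w$ is regular in $G'$.

*Step 1. For every block $\mathcal B_t$ and every $S\subseteq\mathcal B_t$,*
$$\sum_{v\in S}(b_v-3\log^2n)+\tfrac15|\mathrm{Inv}(S)|\ge0.\tag{7}$$
Call the last $\ell=\ell(t)$ vertices of the block its tail. Let $S_1$ be the part of $S$ in the tail, and let $S_0=S\setminus S_1$. Each vertex of $S_1$ contributes at least $\mu(t)/4$ to the sum.

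If $|S_1|\le\ell/2$, each vertex of $S_0$ starts at least $\ell/2$ pairs in $\mathrm{Inv}(S)$. This outweighs its term of size $\tilde O(\sqrt t)$.

Otherwise $S_1$ contributes at least $t^{1+2\varepsilon}/8$. Let $S^*$ consist of the last $|S_0|$ vertices before the tail. Put $k=|S_0\setminus S^*|$ and $\beta=\max_{v\in\mathcal B_t}|b_v|$. Then $|\mathrm{Inv}(S)|\ge k^2$, so
$$\sum_{S_0}b_v+\tfrac15|\mathrm{Inv}(S)|\ge\sum_{S^*}b_v-2k\beta+\frac{k^2}5\ge\sum_{S^*}b_v-5\beta^2\ge-\tilde O(t).$$
This proves (7).

*Step 2. For every vertex $j$, the equations (2) of $G'$ whose edges avoid $j$ generically force $x_v=0$ for all $v\ne j$.*

We proceed along $\prec$. The vertices of $[w]$ have no parents. The vertices in positions $(w,t_0]$ have $b_v\ge1$, so Proposition 4 handles them one at a time.

For a block, write $s=s(t)$ and apply Proposition 6 with $\mathcal B=\mathcal B_t\setminus\{j\}$ and $Q=Q_t\setminus\{j\}$. Let $\mathcal P$ consist of the vertices other than $j$ that precede the block. Choose disjoint intervals $R_q\subseteq[1,t/4]$ of length $\lceil t^{\varepsilon/2}\rceil$, and put $K_q=\{q\}\cup(R_q\cap\mathrm{pa}(q))$. No edge into or out of $Q$ has been deleted.

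Every $v\in\mathcal B$ is $t+o(t)$, and both $K$ and $X_v\triangle N^-(v)$ have size $o(t)$. By Proposition 8(a),
$$|C_v|\ge2s\ge s+|b_v|+1\ge\delta_v.$$
This gives hypothesis (a). Hypothesis (b) follows from Proposition 8(a) on $R_q$, with the pattern $u\to q$, $u\leftrightarrow i$, $u\leftrightarrow v$, $u\not\to v$.

It remains to check (3). Sort the edges counted by $e(S)$ according to their $\prec$-later endpoint. A vertex $v\in S$ is the later endpoint of at least $\delta_v+b_v-1$ of them. The other edges are the pairs in $\mathrm{Inv}(S)$ that lie in $H$ and avoid $j$. Here $\mathrm{Inv}(S)$ is taken in $\mathcal B_t$, and at most $|S|$ of its pairs contain $j$. By Proposition 8(b), the right side of (3) minus its left side is at least the left side of (7). So Proposition 6 applies.

*Step 3. The hypothesis of Proposition 3 holds.*

Let $p\to a$ be an edge of $G'$, so that $p\le n-w$. By Proposition 8(a), one of the $\prec$-first $r$ elements of $(p,n]$ lies in $\mathrm{sib}(p)\cap N(a)$. Call it $j$. At most $r$ children of $p$ precede $j$.

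By Step 2, it suffices to force $x_j=0$ using equations $\{j,u\}$ with $u\notin\mathrm{ch}(p)$. We may assume $j>w$. Let $X$ consist of the predecessors of $j$ in $N(j)\setminus\mathrm{ch}(p)$. Then $|X|\ge d_j+b_j-r$.

If $b_j<r$, then $j\le n-\ell(n)/2$ by Proposition 9(c). In that case add to $X$ the elements of $N(j)\setminus\mathrm{ch}(p)$ in the interval $(j+j^{0.6},j+2j^{0.6}]$. They all follow $j$ in the order, and there are at least $j^{0.6}/5>|b_j|+r$ of them.

In either case $|X|\ge d_j$ and $|X\triangle N^-(j)|=o(j)$. Proposition 4 gives $x_j=0$. ∎

## 4 ENUMERATIVE RESULTS

**Theorem 11.** *Fix $\varepsilon>0$ and an integer $k\ge1$. Among the $2^{n(n-1)}$ graphs on $n$ vertices:*

*(i) the proportion that is generically identifiable is $\exp(-c\sqrt n+O(n^{1/4+\varepsilon}))$;*

*(ii) the proportion that has degree exactly $k$ is also $\exp(-c\sqrt n+O(n^{1/4+\varepsilon}))$;*

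*(iii) for an absolute constant $c'>0$ and all large $n$, the proportion certified by the half-trek criterion is at most $\exp(-(c+c')\sqrt n)$;*

*(iv) the proportion in which every directed edge is identified by the single-door criterion or by an instrumental variable is $O(n^2(7/8)^n)$.*

The next three subsections contain the proof.

### 4.1 GENERICALLY IDENTIFIABLE GRAPHS

*Proof of (i), and of (ii) for $k=1$.* The map $G\mapsto G'$ is at most $2^{w^2}$-to-one, and $w^2=O(n^{1/5})$. Propositions 7 and 10, with a smaller $\varepsilon$, therefore give the lower bound for graphs of degree one.

For the upper bound, we estimate the probability under $\mathbb P$ that the last $m=\lceil\sqrt n\log n\rceil$ vertices satisfy the condition of Proposition 1. Condition on the edges among these vertices. For such a vertex $v$, let $y_v$ be the number of its $H$-neighbors among them minus the number of its parents among them. Then $\mathbb Ey_v=(n-v)/2$ and $\operatorname{Var}y_v\le m$.

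The $m$ conditions are now independent, and the one at $v$ reads
$$\mathrm{Bin}(2(n-m),\tfrac12)\ge n-m-y_v.$$
Put $\sigma=\sqrt{2(n-m)}$. By the Berry–Esseen theorem, its probability is
$$\Phi(2y_v/\sigma)+O(n^{-1/2})\le\Phi\Big(\frac{n-v}\sigma\Big)\exp\Big(\frac{C(|y_v-\mathbb Ey_v|+1)}{\sqrt n}\Big)$$
for an absolute constant $C$. Here we used that $\Phi$ is Lipschitz and is at least $1/2$ on $[0,\infty)$.

The sum $\Delta=\sum|y_v-\mathbb Ey_v|$ has mean at most $m^{3/2}$. It depends on at most $m^2$ independent coins, each of which changes it by at most 2. The bounded differences estimate (McDiarmid, 1989) gives
$$\log\mathbb Ee^{C\Delta/\sqrt n}\le Cm^{3/2}/\sqrt n+O(m^2/n)=\tilde O(n^{1/4}).$$
By (4), the probability is at most $\exp(-c\sqrt n+\tilde O(n^{1/4}))$. This bound also covers all graphs of finite degree. ∎

### 4.2 HIGHER DEGREES

*Proof of (ii) for $k\ge2$.* Only the lower bound remains. Take a degree-one graph on $n'=n-k-2$ vertices from the family just counted, with bidirected edges satisfying Proposition 8(a). Add sinks $a,b,c_1,\dots,c_k$, and let the edges of $H$ among them be exactly the pairs $\{a,c_i\}$ and $\{b,c_i\}$.

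Choose disjoint sets $P_a,P_b,P_{c_i}$ of old vertices, with union $P$. Let $|P_b|=k-1$, let the others be singletons, and let the vertex of each $P_{c_i}$ be a sibling of the vertex of $P_a$. For every new vertex $v$, require that
$$P\subseteq\mathrm{sib}(v),\qquad\mathrm{pa}(v)\cap P=P_v,\qquad|\mathrm{pa}(v)\setminus P|=|N(v)\cap[n']|,$$
and that $v$ is regular. For uniformly random new edges, the requirements other than regularity hold with probability at least $n^{-O(k)}$. Regularity fails with probability $e^{-\Omega(n)}$. So it suffices to show that each such extension has degree $k$.

In a generic fiber the old parameters are fixed, because they are determined by the old block of $\Sigma$. By (1), the fiber consists of the vectors
$$x_v\in W_v:=\ker M[N(v)\cap[n'],\mathrm{pa}(v)],$$
one for each new $v$, that satisfy $M_ux_v+M_vx_u+x_u^T\Sigma x_v=0$ on the edges of $H$ among the new vertices.

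The spaces $W_v$ and the quadratic terms depend only on the old parameters. Specialize these to $\Lambda=0$, with $\Omega$ zero between $P$ and $[n']\setminus P$ and otherwise generic. Proposition 4 gives $W_v=\mathbb C^{P_v}$. The following three properties hold at this point, and hence generically:

- $\dim W_v=|P_v|$.
- $\Sigma$ pairs $W_a$ nontrivially with each $W_{c_i}$.
- As the covariances $\omega_{up}$ with $p\in P$ vary, the row $M_u$ of a new vertex $u$ restricts to an arbitrary functional on $\bigoplus_vW_v$.

Take coordinates $x\in\mathbb C$ on $W_a$, $y\in\mathbb C^{k-1}$ on $W_b$, and $z_i\in\mathbb C$ on $W_{c_i}$. The equations become
$$\alpha_ix+\beta_iz_i+\gamma_ixz_i=0,\qquad l_i(y)+\beta_i'z_i+z_iq_i(y)=0.$$
Here $\gamma_i\ne0$ and the linear forms $q_i$ are fixed, while $\alpha_i,\beta_i,\beta_i'$ and the linear forms $l_i$ are generic. The first equation forces $\beta_i+\gamma_ix\ne0$ and determines $z_i$. With $\eta_i=\alpha_i\beta_i'$, what remains is
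$$(\beta_i+\gamma_ix)l_i(y)-\alpha_ixq_i(y)=\eta_ix,\qquad i=1,\dots,k.$$
Write this as $F(x)y=x\eta$. For $x=0$ the only solution is $y=0$. For $x\ne0$, a solution requires $\det[F(x)\mid\eta]=0$.

Treat $\alpha$ and $\eta$ as independent generic parameters. The determinant has degree at most $k-1$ in $x$. At $\alpha=0$ it equals
$$\sum_i\pm\,\eta_i\det(l_j)_{j\ne i}\prod_{j\ne i}(\beta_j+\gamma_jx).$$
By Lagrange interpolation, this is an arbitrary polynomial of degree at most $k-1$ as $\eta$ varies. So generically it has $k-1$ simple roots, all different from $0$ and from the $-\beta_i/\gamma_i$, and $F$ has rank $k-1$ at each of them. These properties persist for generic $\alpha$. Each root gives one solution, for a total of $k$. ∎

### 4.3 GRAPHICAL CRITERIA

We use only one consequence of the half-trek criterion (Foygel et al., 2012, Theorem 1). If it certifies $G$, there are sets $Y_v\subseteq N(v)$ of size $d_v$ and a total order in which $y\in Y_v$ precedes $v$ whenever $G$ contains a path $v\leftrightarrow z\to y$.

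*Proof of (iii).* Except with $\mathbb P$-probability $e^{-\Omega(n)}$, such a path exists for all $y>n/10$ and $v\ne y$. Declare the vertices $v\le n/10$ active, and activate any other vertex $v$ once $d_v$ members of $N(v)$ are active. If the criterion applies, induction along its order shows that every vertex becomes active.

We use the standard exploration of such a process (Scalia-Tomba, 1985; Janson et al., 2012). At each step, take an unused active vertex and reveal its $H$-edges to all other unused vertices. Each vertex thereby receives a sequence of independent fair coins, which we extend indefinitely. Let $\tau_v$ be the number of coins needed for $d_v$ successes, and set $\tau_v=0$ for $v\le n/10$. The $\tau_v$ are independent, and full activation requires
$$\#\{v:\tau_v\le m\}>m\quad\text{for all }m<n.$$
For $v>n/10$,
$$\Pr(\tau_v\le m)=\Pr\big(\mathrm{Bin}(m+v-1,\tfrac12)\ge v-1\big).\tag{8}$$
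Thus $\tau_v$ is distributed as the number of failures before the $(v-1)$st success. This is a sum of $v-1$ independent geometric variables of mean one.

Put
$$J_m=\#\{v\le0.9n:\tau_v\le m\}-m,\qquad f=\sum_{n/4\le m\le n/2}\max(-J_m,0).$$
Except with probability $e^{-\Omega(n)}$, every $v>0.9n$ has $\tau_v>n/2$. Full activation then implies two independent events: $\tau_v<n$ for all $v>0.9n$, and $f=0$. By (8), Berry–Esseen and (4), the first event has probability at most $\exp(-c\sqrt n+O(\log n))$.

For the second event, note that the right side of (8), summed over all $v\ge1$, equals $m+2$. Indeed, this sum is one plus the expected number of successes before failure number $m+1$. Hence $\mathbb EJ_m=2+o(1)$. The vertices with $|v-m|\le\sqrt n$ show that $\operatorname{Var}J_m=\Omega(\sqrt n)$. The central limit theorem for independent indicators gives $\mathbb E\max(-J_m,0)=\Omega(n^{1/4})$, uniformly in $m$. So $\mathbb Ef\ge c_1n^{5/4}$ for some $c_1>0$.

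Changing one $\tau_v$ by $x$ changes $f$ by at most $|x|$. The Doob martingale increments $\Delta_v$ of $f$ therefore satisfy $|\Delta_v|\le|\tau_v-\mathbb E\tau_v|+O(\sqrt n)$. Since $\mathbb E\exp(|\tau_v-\mathbb E\tau_v|/\sqrt n)$ is bounded,
$$\mathbb E[e^{-\theta\Delta_v}\mid\tau_1,\dots,\tau_{v-1}]\le e^{Cn\theta^2}\qquad\text{for }0\le\theta\le\frac1{2\sqrt n}.$$
It follows that $\Pr(f=0)\le\exp(-c_1\theta n^{5/4}+Cn^2\theta^2)$. At $\theta=c_1n^{-3/4}/(2C)$, this is $\exp(-c_1^2\sqrt n/(4C))$. Multiplying the bounds for the two events proves (iii). ∎

*Proof of (iv).* To identify $p\to n$, either criterion needs a vertex $y\ne n$ that is d-separated from $n$ by some set once $p\to n$ is removed (Pearl, 2000). Except with probability $O(n^2(7/8)^n)$, every $y<n$ has at least two vertices $u$ with $y\leftrightarrow u\leftrightarrow n$ and $u\to n$. Choose one with $u\ne p$. If we condition on $u$, the path $y\leftrightarrow u\leftrightarrow n$ is open. If we do not, the path $y\leftrightarrow u\to n$ is open. So $n$ has parents, and neither criterion identifies any edge into $n$. ∎

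## 5 DISCUSSION

Theorem 11 extends the counts for three and four variables to an asymptotic formula for $n$ variables. To leading order in the exponent, the number of identifiable graphs is governed by the order condition at the last few multiples of $\sqrt n$ vertices. Small graphs give a misleading picture of the graphical criteria. On four vertices the two simplest criteria certify 88% of the identifiable graphs, whereas for large $n$ even the half-trek criterion certifies at most an $e^{-\Omega(\sqrt n)}$ fraction of them.

The error term is too large to determine the ratio between the numbers of graphs of degrees two and one, which is $6/1246$ on four vertices. It would be interesting to know whether this ratio has a positive limit. We also do not know the exact exponent for the half-trek criterion, or whether any of its later extensions attains the constant $c$.
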